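\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\median}{median}

\title{Taylor certificates of unbounded order for analytic networks\\ via matrix-valued Cauchy projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cauchy random projections estimate first-order $\ell_\infty$ robustness bounds in time linear in the size of a network. Higher-order bounds can be much tighter, but a bound of order $k$ on $d$ inputs involves up to $d^k$ coefficients per unit. We show that for networks with analytic activations and arbitrary skip connections, the Taylor bound of \emph{infinite} order can be approximated efficiently, provided that monomials are treated as ordered words. The method evaluates the network on random triangular matrices. With high probability it is sound and loses only a logarithmic factor in radius. Its cost, in exact arithmetic, is linear in the size of the network up to a factor polynomial in the depth and in logarithmic terms. A further factor $d^{O(1/\eta)}\operatorname{poly}(1/\eta)$ reduces the loss to $1+\eta$.

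We also prove limits. With commuting monomials, the infinite-order radius is NP-hard to approximate within any constant. At growing degree $k=d^{o(1)}$, a verifier restricted to value and gradient queries needs $2^{(1-o(1))k}$ of them to avoid a polynomial loss, and $O(2^k)$ suffice. On multilinear forms with independent centered Gaussian coefficients, no verifier making $q$ linear measurements typically improves on the Taylor bound by more than a factor $O(\sqrt q)$. Finally, on wide random tanh networks with one hidden layer, our certified radius decays polylogarithmically in the width, while that of every elementwise convex relaxation decays polynomially.
\end{abstract}

\section{Introduction}

Many scalable certificates against $\ell_\infty$ perturbations replace a network by a linear model with error terms, and then sum the absolute values of its coefficients \citep{wk18,crown}. Doing this for every hidden unit takes quadratic time. Wong, Schmidt, Metzen and Kolter \citep{wsmk18} observed that all of these sums can be estimated together by sending a few Cauchy vectors through the linear model. Their method requires linear dual layers. It therefore charges each unit separately for its nonlinearity, even when the nonlinear terms of different units cancel. Higher-order models see such cancellations, but their number of terms grows exponentially with the order.

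In this paper, we show that random projections are not confined to first order. We consider networks built from affine maps, products and analytic activations, a class that includes tanh, GELU, SiLU, softmax attention and layer normalization. We expand every unit as a power series in the perturbation, without truncation, and bound it by the sum of the absolute values of its terms. Our one concession is to keep track of the order of the factors in each monomial. The resulting certificate applies as long as the bound on each pre-activation stays within the radius of convergence of its activation.

We have three main results. First, the radius certified by this infinite expansion can be approximated within a logarithmic factor in time nearly linear in the size of the network and polynomial in its depth. For each fixed $\eta>0$, it can be approximated within $1+\eta$ in polynomial time. Second, the concession cannot be dropped: for commuting monomials we prove NP-hardness and a tight exponential query bound. Third, on random multilinear forms with any profile of coefficient sizes, the sum of absolute coefficients is close to the best bound obtainable from a few linear measurements of any kind.

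\section{Background and related work}

Three lines of work are relevant. First, there are certificates designed for scale. Interval propagation \citep{ibp} has order zero, while dual networks \citep{wk18,wsmk18} and CROWN \citep{crown} have order one. All are limited by the optimal elementwise convex relaxation \citep{salman}. Cost also remains an obstacle: a recent CROWN computation for a model with 450 million parameters used 24 GPUs \citep{distcrown}. Randomized smoothing \citep{cohen} scales well, but it certifies a modified classifier and faces a $1/\sqrt d$ barrier in $\ell_\infty$ \citep{yang}. Sampled intermediate bounds \citep{ptlirpa} rest on tolerance limits and extreme value theory. Our guarantees hold for every perturbation of the given network, with a failure probability that depends only on the verifier's coins.

Second, there are higher-order verifiers. These include Taylor models \citep{makino,polar}, polynomial zonotopes \citep{kochdumper,cpz} and linear programming hierarchies \citep{handelman,lipopt}. They represent their monomials explicitly, and so rely on low order, low dimension, sparsity or the removal of terms.

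Third, our tools come from sketching and algebraic complexity. Cauchy sketches are due to \citet{indyk}. Products of Cauchy vectors were used to estimate $\ell_1$ norms of tensors by \citet{indykmcgregor} and \citet{braverman}, and the case $R=b=1$ of our Lemma~\ref{lem:sketch} is essentially their estimate. Sharper tensor sketches have size at least exponential in the order \citep{braverman,lwy}. Our wider sketches combine dense Cauchy embeddings \citep{sohler} with the tensor-train format used for $\ell_2$ in \citep{rakhshan}. Evaluation on matrices is standard in noncommutative identity testing and function theory \citep{bogdanov,forbes,kvv}, including the use of superdiagonal matrices. Our truncation argument is a form of Cauchy's method of majorants. The lower bounds use the partial derivative method \citep{nw} and a standard argument from adaptive sensing \citep{acd}.

\paragraph{Contributions}
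To our knowledge, this is the first polynomial-time approximation of an untruncated $\ell_\infty$ Taylor bound for general analytic networks. We 1) estimate the coefficient norms of all units at a cost polynomial in the order; 2) show that an order proportional to the depth, up to a logarithm, controls the entire series, although the degree may be exponential or infinite; and 3) prove limits on what commuting evaluations, and linear measurements in general, can achieve.

\section{Scaling higher-order certificates}

Throughout, $c$ and $C$ denote positive absolute constants. We count exact real arithmetic operations, and assume access to standard Cauchy samples and to the Taylor coefficients of the activations.

\subsection{Taylor bounds for general networks}

\paragraph{Networks}
A network is a sequence of units $z_1,\dots,z_N$, of which the first $d$ are inputs. Every other unit is an affine function of earlier units, a product of two earlier units, or an activation $z_j=\phi_j(z_{i(j)})$ with $i(j)<j$. Its size $S$ is the number of units plus the number of connections.

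Fix an example $x$, and let $c_j$ be the value of $z_j$ at $x$. Each activation comes with a \emph{budget} $\rho_j>0$ such that
\[
\phi_j(c_{i(j)}+u)=\sum_{m\ge0}\phi_{j,m}u^m\quad\text{for }|u|\le\rho_j,
\qquad B_j:=\sum_{m\ge1}|\phi_{j,m}|\rho_j^m<\infty .
\]
Any budget is allowed for the exponential and GELU, and any budget below $\pi/2$ for tanh. For the reciprocal in softmax and the inverse square root in layer normalization, any budget below $c_{i(j)}$ is allowed.

We assume that $x$ is classified correctly. To each margin (the correct logit minus another logit) we append an identity activation whose budget is the value of that margin at $x$. The depth $L$ is the largest number of activations on a path.

\paragraph{The untruncated bound}
Let $\Delta_1,\dots,\Delta_d$ be noncommuting variables. Run the network on the inputs $x_i+\Delta_i$, applying each activation through its power series. Each unit becomes a formal series
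\[
Z_j=c_j+\sum_{k\ge1}\ \sum_{w\in[d]^k}T_j^k(w)\,\Delta_{w_1}\cdots\Delta_{w_k},
\qquad\text{and we set}\qquad
W_j(\epsilon)=\sum_{k\ge1}\epsilon^k\|T_j^k\|_1 .
\]

\begin{definition}
A radius $\epsilon$ is \emph{admissible} if $W_{i(j)}(\epsilon)<\rho_j$ for every activation $j$. The \emph{Taylor radius} $r$ is the supremum of the admissible radii. The \emph{commuting Taylor radius} $\bar r\ge r$ is defined in the same way, after merging monomials that differ only in the order of their factors.
\end{definition}

\begin{lemma}\label{lem:sound}
If $\epsilon$ is admissible in either sense, then $|z_{i(j)}(x+\delta)-c_{i(j)}|<\rho_j$ for every activation $j$ and every $\|\delta\|_\infty\le\epsilon$. In particular, no such perturbation changes the predicted class.
\end{lemma}

The proof is in Appendix~\ref{app:cert}. A scheme that truncates these series, and tracks the $\ell_1$ norm of the discarded part by the triangle inequality, can only return larger bounds. The ordered and commuting norms agree whenever $T_j^k$ is symmetric. This holds at all orders for networks with one hidden layer. It holds through order two for every network, if products are written as $(ab+ba)/2$.

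Computing $\|T_j^k\|_1$ exactly is \#P-hard. Indeed, for a difference of two products of linear forms, it includes computing the total variation distance between product distributions \citep{tv}.

\subsection{Efficient bound computation via matrix-valued projections}

Substituting a single Cauchy vector for $\Delta$ does not estimate these norms. For example, $\sum_i\Delta_i^2$ has norm $d$, but its value at a Cauchy vector is typically of order $d^2$. Each factor of a monomial needs its own randomness.

Matrices provide this. Index rows and columns by $0,\dots,K$, let $E_{k-1,k}$ be the matrix units, and feed the network
\begin{equation}\label{eq:input}
X_i=x_iI+\sum_{k=1}^K\xi_{k,i}E_{k-1,k},
\end{equation}
where the $\xi_{k,i}$ are independent Cauchy variables. Every unit is then a scalar plus a nilpotent matrix, so each activation is a finite sum. The $(0,k)$ entry of unit $j$ is exactly
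\[
\sum_{w\in[d]^k}T_j^k(w)\,\xi_{1,w_1}\cdots\xi_{k,w_k}.
\]
One pass thus sketches every unit at every order up to $K$. To reduce the distortion, we can replace each $\xi_{k,i}$ by an $R\times R$ Cauchy matrix, and let one such matrix encode $b$ consecutive factors.

\begin{theorem}\label{thm:proj}
Let $K,R,b\ge1$ be integers, $\beta\in(0,1)$ and $D=(K+1)Rd^{b-1}$. From $O(\log(2NK/\beta))$ evaluations of the network on random matrices of size at most $D$, each costing $O(KD^3S)$ operations, one can compute numbers $U_j^k$ with the following property. With probability at least $1-\beta$, for all units $j$ and all $1\le k\le K$,
\[
\|T_j^k\|_1\ \le\ U_j^k\ \le\ \Lambda^{\lfloor k/b\rfloor}\,\|T_j^k\|_1,
\qquad \Lambda=C\Big(1+\frac{\log(d^bK)}{\log(1+R)}\Big).
\]
\end{theorem}

The construction and proof are in Appendix~\ref{app:proj}. The distortion is exponential in $k$, but the term it affects is multiplied by $\epsilon^k$. It therefore costs only a factor $\Lambda^{1/b}$ in the radius, with no compounding across layers.

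\paragraph{Controlling the remaining orders}
For the orders above $K$, a very crude bound suffices. Set $M_j=2\epsilon$ for an input and $M_j=B_j$ for an activation. Set $M_j=\sum_i|w_{ji}|M_i$ for an affine unit with weights $w_{ji}$, and $M_j=|c_i|M_{i'}+|c_{i'}|M_i+M_iM_{i'}$ for a product $z_iz_{i'}$. Define
\[
\kappa=\max\Big\{2,\ \max_j M_{i(j)}/\rho_j\Big\},\qquad H=L\log(2\kappa).
\]
This computation restarts at every activation. For example, in a residual tanh network with budgets $1$, the number $\kappa$ is polynomial in the size, the weights, $\epsilon$ and the inverse margins. Algorithm~\ref{alg} gives the resulting test.

\begin{algorithm}[t]
\caption{Certifying the untruncated Taylor bound at radius $\epsilon$}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} network, example $x$, radius $\epsilon$, failure probability $\beta$, parameters $R$, $b$ and $\zeta\in(0,1]$
\STATE compute the clean values $c_j$ and the crude bound $\kappa$
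\STATE $K:=\lceil L\log(2\kappa/\zeta)/\log(1+\zeta)\rceil$
\STATE compute the estimates $U_j^k$ of Theorem~\ref{thm:proj} \emph{// forward passes on matrices}
\STATE \textbf{output:} accept if $\sum_{k=1}^K\big((1+\zeta)\epsilon\big)^k\,U_{i(j)}^k<\rho_j/(1+\zeta)$ for every activation $j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\gamma,\eta\in(0,1]$. For each row below, there is a choice of parameters for which Algorithm~\ref{alg} has the stated cost and, with probability at least $1-\beta$, both accepts only if $\epsilon$ is admissible and accepts whenever $r>\Gamma\epsilon$.
\begin{center}
\begin{tabular}{ll}
\toprule
Loss in radius $\Gamma$ & Operations\\
\midrule
$O(\log(2dH))$ & $O\big(S\,H^4\log(SH/\beta)\big)$\\
$O(1/\gamma)$ & $S\,d^{\gamma}\operatorname{poly}(H)\log(S/\beta)$\\
$1+\eta$ & $S\,d^{O(1/\eta)}\operatorname{poly}(H/\eta)\log(S/\beta)$\\
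\bottomrule
\end{tabular}
\end{center}
\end{theorem}

We defer the proof to Appendix~\ref{app:cert}. Its idea is to shrink the radius slightly at each layer. Budgets already verified for earlier layers give a crude bound on the whole series of the next layer, and shrinking the radius makes the tail of that series negligible.

\paragraph{Other activations}
A non-analytic activation such as the ReLU can be handled by a polynomial enclosure. Replace $\phi_j(z_{i(j)})$ by $\psi_j(z_{i(j)})+(e_j/\epsilon)y_j$, where $y_j$ is a new input with clean value zero and $\psi_j$ is a polynomial. We require $|\phi_j-\psi_j|\le e_j$ within distance $\rho_j$ of the clean value of $z_{i(j)}$ in this relaxed network.

\begin{corollary}\label{cor:relu}
Fix such enclosures in advance, and suppose that the relaxed network has positive margins at $x$. Then Theorem~\ref{thm:main} applies to the relaxed network, with $d$ counting the new inputs. If $\epsilon$ is admissible for it, the original network is robust at radius $\epsilon$.
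\end{corollary}

For the linear ReLU enclosures of \citep{wk18,wsmk18}, $W_j(\epsilon)$ is the half-width of the interval computed by the dual network. Quadratic enclosures give an ordered version of polynomial zonotopes \citep{kochdumper}, whose explicit size can be doubly exponential in $L$. In the corollary, the loss $\Gamma$ applies to the enclosure errors as well as to the input.

\subsection{Limits of random projections}

\paragraph{Commuting monomials}
It is natural to ask whether ordinary forward and backward passes could replace the matrices. Let $F$ range over real homogeneous polynomials of degree $k$ in $d$ commuting variables, and let $\|F\|_1$ be the sum of the absolute coefficients. For $\Gamma\ge1$, call a randomized verifier \emph{$\Gamma$-tight} if it accepts with probability at least $0.9$ when $\|F\|_1\le1$, and with probability at most $0.1$ when $\max_{\|\delta\|_\infty\le1/\Gamma}F(\delta)>1$.

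\begin{theorem}\label{thm:comm}
\leavevmode
\begin{enumerate}
\item[(a)] The commuting coefficient norms of all units, at all orders $k\le K$, can be bounded from above within factors $(C\log(2dK))^k$, with probability $1-\beta$, in $2^K\operatorname{poly}(K)\,S\log(S/\beta)$ operations. For a single form of degree $k$, there is an $O(\log(2dk))$-tight verifier using $O(2^k)$ value queries.
\item[(b)] Let $k\ge2$ divide $d$. Suppose that a $\Gamma$-tight verifier accesses $F$ only through $q\ge1$ adaptive queries, each returning the value and gradient at a point of $\mathbb C^d$. Then
\[
\Gamma\ \ge\ \frac{c}{k^2}\Big(\frac dk\Big)^{\frac14\left(1-\frac{\log_2(16q(k+1))}{k}\right)} .
\]
\item[(c)] Approximating $\bar r$ within any constant factor is NP-hard, even when the margin is computed by affine and product units alone.
\end{enumerate}
\end{theorem}

So if $k\to\infty$ and $k=d^{o(1)}$, a loss of $d^{o(1)}$ requires $2^{(1-o(1))k}$ ordinary passes. In contrast, suppose that each monomial of $F$ is written in one fixed order. Then a constant number of evaluations on the $(k+1)\times(k+1)$ matrices \eqref{eq:input} gives a logarithmic loss. Part (b) is a query bound, and its hard instances may have about $d^k$ monomials.

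Part (a) also gives a comparison with a linear programming hierarchy. A level-$t$ Handelman certificate at radius $\epsilon$ writes a margin as a nonnegative combination of products of at most $t$ factors $\epsilon\pm\delta_i$. The associated linear program has $\binom{2d+t}{t}$ variables.

\begin{corollary}\label{cor:lp}
Suppose that a margin is a polynomial of known degree $k$, is positive at $x$, and has a level-$t$ Handelman certificate at radius $\epsilon$. Then, with probability $1-\beta$, the estimates of Theorem~\ref{thm:comm}(a) with $K=k$ certify its positivity at radius $c\epsilon/(t\log(2dk))$.
\end{corollary}

\paragraph{Arbitrary linear measurements}
The sum of absolute coefficients can be far larger than the true maximum over the cube. The next result shows that, for random signs, no other kind of projection can exploit much of this gap. It covers matrix evaluations, since every entry of the result is linear in the coefficients.

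\begin{theorem}\label{thm:opt}
Suppose that a verifier makes $q$ adaptive real linear measurements of the coefficients of a multilinear form $F$ of degree $k$. Suppose that for every such $F$, its output $U$ satisfies $U\ge\max_{\|\delta\|_\infty\le1}|F(\delta)|$ with probability at least $0.9$. Fix any numbers $v_A\ge0$, and let $F=\sum_{|A|=k}v_Ag_A\prod_{i\in A}\delta_i$ with independent standard Gaussians $g_A$. Then with probability at least $3/4$,
\[
U\ \ge\ \frac{\E\|F\|_1}{100\sqrt q}.
\]
\end{theorem}

In terms of radius, this factor is $(100\sqrt q)^{1/k}$, which is bounded once $k\ge\log q$. The results of this subsection are proved in Appendix~\ref{app:limits}.

\section{Comparison on wide random networks}

We now show that the higher orders matter for a natural architecture. The input consists of $d/s$ positions $x(p)\in\R^s$. The network has width $n$ and $J\ge0$ residual blocks with step $\tau\in(0,1]$:
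\begin{align*}
z_0(p)&=G_0x(p),\qquad
z_{l+1}(p)=z_l(p)+\tau\,G_{l+1}\sum_{p'}A_l(p,p')\tanh z_l(p'),\\
f&=g_0+n^{-1/2}\Big\langle g,\ \sum_{p'}A_J(1,p')\tanh z_J(p')\Big\rangle .
\end{align*}
The $A_l$ are arbitrary fixed row-stochastic matrices, such as pooling or graph convolution operators. The weights are independent centered Gaussians, with variance $1/s$ in $G_0$, $1/n$ in the other $G_l$, and $1$ in $g_0$ and $g$. The class is the sign of $f$, and every tanh has budget $1$.

\begin{theorem}\label{thm:random}
Fix $x$, and let $t=\log(nd(J+2))$.
\begin{enumerate}
\item[(a)] If $n\ge Ct$, then $r\ge c\,e^{-C\tau J}/\sqrt{st}$ with probability at least $0.9$.
\item[(b)] Let $J=0$ and $\|x(p)\|_2^2=s$ for all $p$. Fix $K\ge1$, and let $n$ be large in terms of $K$. Then the following hold with probability at least $0.9$. Every relaxation that replaces the graph of each tanh unit by a separate convex set certifies a radius of at most $Cn^{-1/4}/\sqrt s$. Every order-$K$ Taylor model at $x$ with a separate remainder interval for each tanh unit certifies a radius of at most $C_Kn^{-1/(2K+2)}/\sqrt s$.
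\end{enumerate}
\end{theorem}

The radius in (a) depends only logarithmically on the width and on the number of positions. By Theorem~\ref{thm:main}, our fastest test attains it up to one more logarithmic factor. By (b), already with one hidden layer, this is polynomially better in the width than any choice of elementwise dual layers and any fixed order, when $d$ is polynomial in $n$. The proof is in Appendix~\ref{app:random}.

\section{Conclusion}

We have shown that Cauchy projections, lifted to triangular matrices, approximate ordered Taylor certificates of unbounded order at a cost nearly linear in the size of an analytic network. The result has limitations. The Taylor bound is two-sided and does not exploit saturation, so without enclosures it can be worse than a convex relaxation on some networks. Our constants are not optimized, we have not analyzed rounding errors, and we report no experiments. Two questions remain open: whether the logarithmic loss is necessary at nearly linear cost, and whether the approximation scheme can be made polynomial in $1/\eta$.

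\appendix

\section{Estimation using matrix-valued Cauchy projections}\label{app:proj}

A standard Cauchy variable $\xi$ satisfies
\[
\E|\xi|^{-a}=\frac1{\cos(\pi a/2)}\ \ (0\le a<1),\qquad
\Pr(|\xi|>t)\le\frac2{\pi t},\qquad
\E\,|\xi|\mathbf 1_{|\xi|\le t}=\frac{\log(1+t^2)}{\pi}.
\]
For independent copies, $\sum_ia_i\xi_i$ has the law of $\|a\|_1\xi$.

\begin{lemma}\label{lem:sum}
Let $\Sigma=|\xi_1|+\dots+|\xi_R|$ and $\theta=R\log(1+R)/81$. Then $\E\,\Sigma^{-1/2}\le\theta^{-1/2}$.
\end{lemma}
\begin{proof}
Write $\ell=\log(1+R)$. The variable $|\xi|\mathbf 1_{|\xi|\le\sqrt R}$ has mean $\ell/\pi$ and second moment at most $2\sqrt R/\pi$. By Chebyshev's inequality, the event $\Sigma<R\ell/(2\pi)$ has probability at most $8\pi/(\sqrt R\,\ell^2)$. By convexity, $\E(\Sigma/R)^{-3/4}\le1/\cos(3\pi/8)$. Applying H\"older's inequality on this event gives
\[
\E(\Sigma/R)^{-1/2}\le\sqrt{2\pi/\ell}+\cos(3\pi/8)^{-2/3}\Big(\frac{8\pi}{\sqrt R\,\ell^2}\Big)^{1/3}\le\frac{2.6+5.6\,(R\ell)^{-1/6}}{\sqrt\ell}\le\frac9{\sqrt\ell}.\qedhere
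\]
\end{proof}

\subsection{The matrices}

For $0\le k\le K$, let $V_k$ be a space of row vectors with basis $(a,v)$, where $a\in[R]$ and $v$ is a word of length $k\bmod b$ over $[d]$. The direct sum of these spaces has dimension at most $D$. For $1\le u\le K/b$ and $v\in[d]^b$, draw an $R\times R$ matrix $\Xi_{u,v}$, with all entries independent standard Cauchy.

Define $N_i$ to be zero on $V_K$, and to map $V_{k-1}$ to $V_k$ by
\[
(a,v)N_i=\begin{cases}(a,vi)&\text{if }b\nmid k,\\ \text{row $a$ of }\Xi_{k/b,\,vi}&\text{if }b\mid k.\end{cases}
\]
Every product of $K+1$ of these matrices vanishes. For $R=b=1$, the matrices $x_iI+N_i$ are those in \eqref{eq:input}.

Let $y_0$ be the first basis vector of $V_0$. For a tensor $T$ of order $k\le K$, put
\[
y(T)=\sum_{w\in[d]^k}T(w)\,y_0N_{w_1}\cdots N_{w_k}\in V_k,\qquad Y(T)=\|y(T)\|_1 .
\]

\begin{lemma}\label{lem:sketch}
Let $u=\lfloor k/b\rfloor$, $t=8Kd^bR^2$ and $\mu=\log(1+t^2)/\pi$. If $u=0$, then $Y(T)=\|T\|_1$. In general,
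\[
\Pr\big(Y(T)<\theta^u\|T\|_1/16\big)\le\tfrac14,\qquad
\Pr\big(Y(T)>8(R\mu)^u\|T\|_1\big)\le\tfrac14 .
\]
\end{lemma}
\begin{proof}
If $u=0$, distinct words give distinct basis vectors, which proves the first claim. The case $T=0$ is trivial, so assume $T\ne0$.

\emph{Lower tail.} We show by induction on $k$ that
\begin{equation}\label{eq:neg}
\E\,Y(T)^{-1/2}\le(\theta^u\|T\|_1)^{-1/2}.
\end{equation}
This is an equality for $k=0$. For $k\ge1$, let $T_i$ be the slice of $T$ with last index $i$. Then $y(T)=\sum_iy(T_i)N_i$. Put $Y'=\sum_iY(T_i)$.

The ratio $Y'/\|T\|_1$ is a convex combination of the ratios $Y(T_i)/\|T_i\|_1$ over the nonzero slices. The convexity of $a\mapsto a^{-1/2}$ and the induction hypothesis give
\[
\E\,(Y')^{-1/2}\le\big(\theta^{\lfloor(k-1)/b\rfloor}\|T\|_1\big)^{-1/2}.
\]
If $b\nmid k$, then $Y(T)=Y'$ and we are done. If $b\mid k$, condition on the matrices $\Xi_{u',v}$ with $u'<u$, which determine all the $y(T_i)$. The $R$ entries of $y(T)$ are then independent Cauchy variables of scale $Y'$. So $Y(T)$ has the law of $Y'\Sigma$ with $\Sigma$ independent of $Y'$, and Lemma~\ref{lem:sum} gives \eqref{eq:neg}. Markov's inequality now gives the lower tail.

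\emph{Upper tail.} There are at most $Kd^bR^2$ Cauchy entries, so with probability at least $7/8$ all have absolute value at most $t$. For each word $w$, the norm $\|y_0N_{w_1}\cdots N_{w_k}\|_1$ is at most a sum of $R^u$ products, each of $u$ independent absolute Cauchy variables. The expectation of $Y(T)$ restricted to the event above is therefore at most $(R\mu)^u\|T\|_1$. Markov's inequality adds a failure probability of at most $1/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:proj}}

The substitution $\Delta_i\mapsto N_i$ is an algebra homomorphism on formal series, because all words of length above $K$ map to zero. Hence running the network on $x_iI+N_i$ computes $Z_j(N_1,\dots,N_d)$ at unit $j$. This takes $O(D^2)$ operations per connection, one matrix product per product unit, and at most $K$ matrix products per activation. For $k\ge1$, the $V_k$ component of $y_0Z_j(N_1,\dots,N_d)$ is $y(T_j^k)$.

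Repeat this $m$ times independently, where $m\ge8\log(2NK/\beta)$ is odd. For $k<b$, set $U_j^k=Y(T_j^k)$. For $k\ge b$, set
\[
U_j^k=16\,\theta^{-\lfloor k/b\rfloor}\median Y(T_j^k).
\]
By Lemma~\ref{lem:sketch} and Hoeffding's inequality, each median violates one of the two bounds of the lemma with probability at most $2e^{-m/8}$. The tensors do not depend on the random matrices, so a union bound over $j$ and $k$ applies. Outside an event of probability $\beta$, for $k\ge b$,
\[
\|T_j^k\|_1\le U_j^k\le128\Big(\frac{81\mu}{\log(1+R)}\Big)^{\lfloor k/b\rfloor}\|T_j^k\|_1 .
\]
Since $\mu=O(\log(d^bK)+\log(1+R))$, the theorem follows. \qed

\section{Soundness and completeness of the certificate}\label{app:cert}

\subsection{Proof of Lemma~\ref{lem:sound}}

For a series $F$ with coefficients $F(w)$, write $\|F\|_\epsilon=\sum_w|F(w)|\epsilon^{|w|}$. The series of finite norm form a Banach algebra, in both the ordered and the commuting case. If $\|\delta\|_\infty\le\epsilon$, evaluation at $\delta$ is a homomorphism with $|F(\delta)|\le\|F\|_\epsilon$.

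We show by induction on $j$ that $Z_j$ has finite norm and $Z_j(\delta)=z_j(x+\delta)$. This is immediate for inputs, affine units and products. For an activation with argument $i=i(j)$, we have $\|Z_i-c_i\|_\epsilon<\rho_j$. So $\sum_m\phi_{j,m}(Z_i-c_i)^m$ converges in norm. Its limit is $Z_j$, since coefficients are continuous functionals, and
\begin{equation}\label{eq:B}
W_j(\epsilon)\le B_j .
\end{equation}
Moreover $|z_i(x+\delta)-c_i|\le W_i(\epsilon)<\rho_j$, so evaluating this sum at $\delta$ gives $\phi_j(z_i(x+\delta))$. This completes the induction. Applied to the margins, the last inequality shows that they stay positive. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We work on the event of Theorem~\ref{thm:proj}.

\paragraph{Soundness}
Suppose that the algorithm accepts. The \emph{level} of an activation is the largest number of activations on a path ending at it, including itself. Put $\epsilon_l=(1+\zeta)^{1-l/L}\epsilon$ for $0\le l\le L$. We show by induction on $l$ that $W_{i(j)}(\epsilon_l)<\rho_j$ for every activation $j$ of level at most $l$. For $l=0$ there is nothing to prove. As each $W_i$ is nondecreasing, the induction step only concerns activations of level exactly $l$.

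Let $j$ have level $l$, and write $i=i(j)$. Unit $i$ is computed by affine maps and products from inputs and activations of lower level. At radius $\epsilon_{l-1}\le2\epsilon$, those activations satisfy \eqref{eq:B}. The triangle inequality and submultiplicativity give $W_i(\epsilon_{l-1})\le M_i\le\kappa\rho_j$. By the choice of $K$,
\[
\sum_{k>K}\epsilon_l^k\|T_i^k\|_1\le(1+\zeta)^{-K/L}\,W_i(\epsilon_{l-1})\le\frac{\zeta\rho_j}2\le\frac{\zeta\rho_j}{1+\zeta}.
\]
Since $\|T_i^k\|_1\le U_i^k$ and the test passed, the terms with $k\le K$ sum to less than $\rho_j/(1+\zeta)$. Hence $W_i(\epsilon_l)<\rho_j$. Taking $l=L$ shows that $\epsilon$ is admissible.

\paragraph{Completeness}
Let $\Gamma=(1+\zeta)^2\Lambda^{1/b}$, and suppose that $r>\Gamma\epsilon$. The series $W_i$ has nonnegative coefficients and no constant term. So the sum tested for activation $j$ is at most
\[
W_{i(j)}\Big(\frac{\Gamma\epsilon}{1+\zeta}\Big)\le\frac{W_{i(j)}(\Gamma\epsilon)}{1+\zeta}<\frac{\rho_j}{1+\zeta},
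\]
and the algorithm accepts.

\paragraph{Parameters}
For the first row take $\zeta=R=b=1$, so that $K=O(H)$ and $D=K+1$. For the second take $\zeta=b=1$ and $R=\lceil Kd^{\gamma/3}\rceil$, so that $\Lambda=O(1/\gamma)$ and $D^3=d^\gamma\operatorname{poly}(H)$. For the third take $\zeta=\eta/7$, $b=\lceil\log(2C)/\log(1+\zeta)\rceil$ and $R=Kd^b$, where $C\ge1$ is the constant of Theorem~\ref{thm:proj}. Then $\Lambda\le2C$, so $\Gamma\le(1+\zeta)^3\le1+\eta$, and $D=d^{O(1/\eta)}\operatorname{poly}(H/\eta)$. \qed

\subsection{Proof of Corollary~\ref{cor:relu}}

The relaxed network is analytic, so Theorem~\ref{thm:main} applies. Let $\epsilon$ be admissible, and fix $\|\delta\|_\infty\le\epsilon$. We choose the new inputs $y_j\in[-\epsilon,\epsilon]$ in order, so that the two networks agree at $x+\delta$.

Suppose that they agree before activation $j$. Its argument does not depend on $y_j$ or on later new inputs, and by Lemma~\ref{lem:sound} it lies within its budget. Thus $|\phi_j-\psi_j|\le e_j$ there, and a suitable $y_j$ exists. At the end the two networks have the same margins, which are positive by Lemma~\ref{lem:sound}. \qed

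\section{Commuting monomials and lower bounds}\label{app:limits}

\subsection{Proofs of Theorem~\ref{thm:comm}(a) and Corollary~\ref{cor:lp}}

Let $F$ be a form of degree $k$, and let $\bar T$ be its symmetric tensor. Each coefficient of $F$ is split equally among the orderings of its monomial, so $\|\bar T\|_1=\|F\|_1$. For Cauchy vectors $\xi_1,\dots,\xi_k$, the polarization identity gives
\[
\sum_w\bar T(w)\,\xi_{1,w_1}\cdots\xi_{k,w_k}=\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,F\Big(\sum_l\sigma_l\xi_l\Big).
\]
So $2^k$ values of $F$ give one sample of $Y(\bar T)$ with $R=b=1$. As in Appendix~\ref{app:proj}, a constant number of samples gives $\|F\|_1\le U\le\Lambda^k\|F\|_1$ with probability $0.9$. Accepting when $U\le\Lambda^k$ is $\Lambda$-tight, because $\max_{\|\delta\|_\infty\le1/\Lambda}F>1$ implies $\|F\|_1>\Lambda^k$.

For a network, running it on $x+tv$ with power series in $t$ modulo $t^{K+1}$ gives the homogeneous parts of all units at $v$ in $O(K^3S)$ operations. One sample for all orders needs fewer than $2^{K+1}$ vectors $v$. Taking medians as before proves part (a).

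For the corollary, consider a product of at most $t$ factors $\epsilon\pm\delta_i$ at radius $\epsilon'=\epsilon/(2t)$. The norm $\|\cdot\|_{\epsilon'}$ of its nonconstant part is at most $(1+1/(2t))^t-1<0.7$ times its constant term. The same then holds for any nonnegative combination of such products, and so for the margin. Hence the estimates satisfy $\sum_{l=1}^k(\epsilon'/\Lambda)^lU^l\le0.7\times(\text{clean margin})$, which certifies the radius $\epsilon'/\Lambda$. \qed

\subsection{Adaptive Gaussian measurements}

\begin{lemma}\label{lem:kl}
Suppose that an algorithm makes a bounded number of adaptive linear measurements of a vector. Let $g$ be a standard Gaussian vector, and let $\mu$ be an independent random vector. The total variation distance between the outputs on $g$ and on $g+\mu$ is at most $\frac12(\E\|\Pi\mu\|_2^2)^{1/2}$. Here $\Pi$ is the orthogonal projection onto the span of the measurement vectors in the run on $g$, and is independent of $\mu$.
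\end{lemma}
\begin{proof}
Fix $\mu$ and the algorithm's coins. By Gram--Schmidt we may assume that the measurement vectors $a_1,a_2,\dots$ are orthonormal. Given the past, the $l$th answer is $N(0,1)$ in one run and $N(\langle a_l,\mu\rangle,1)$ in the other. By the chain rule, the Kullback--Leibler divergence of the first transcript from the second is $\frac12\E\|\Pi\mu\|_2^2$. Apply Pinsker's inequality, and average using Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comm}(b)}

Say that a linear functional $\lambda$ on polynomials has rank at most $Q$ if every matrix of the form $(\lambda(F_aF'_{a'}))_{a,a'}$ has rank at most $Q$. The next lemma shows that a functional of low rank cannot isolate a multilinear monomial from monomials with many repeated variables.

\begin{lemma}\label{lem:rank}
Consider monomials $\alpha$ of degree $k\ge2$ in $k$ variables, and let $e(\alpha)$ be the number of variables missing from $\alpha$. Let $\alpha_0$ be the product of all the variables. If $\lambda$ has rank at most $Q$, where $Q\ge1$, then some $\alpha$ satisfies
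\[
e(\alpha)\ge\frac{k-\log_2(Q(k+1))}2\qquad\text{and}\qquad|\lambda(\alpha_0)|\le k^{2k}|\lambda(\alpha)| .
\]
\end{lemma}
\begin{proof}
If $\lambda(\alpha_0)=0$, take a $k$th power. Otherwise choose $\alpha$ to maximize $k^{2e(\alpha)}|\lambda(\alpha)|$. Then the second inequality holds and $\lambda(\alpha)\ne0$.

Let $I$ be the set of variables with exponent exactly one in $\alpha$, and let $m=|I|$. Counting degrees gives $k\ge m+2(k-e(\alpha)-m)$, so $e(\alpha)\ge(k-m)/2$. It remains to bound $m$.

For $A\subseteq I$, write $\delta^A$ for the product of its variables. Form the matrix with entries $\lambda(\delta^A\cdot(\alpha/\delta^B))$, indexed by subsets $A,B\subseteq I$ of size $\lfloor m/2\rfloor$. Its diagonal entries equal $\lambda(\alpha)$. If $|B\setminus A|=l$, the monomial in entry $(A,B)$ misses $e(\alpha)+l$ variables. By maximality, that entry is at most $k^{-2l}|\lambda(\alpha)|$ in absolute value. Each row has at most $(m^2/4)^l$ such entries. The off-diagonal absolute row sums are therefore at most $|\lambda(\alpha)|\sum_{l\ge1}4^{-l}<|\lambda(\alpha)|$, and the matrix is invertible. Hence $Q\ge\binom m{\lfloor m/2\rfloor}\ge2^m/(k+1)$.
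\end{proof}

We may assume $q\le2^k$, since otherwise the claim follows from $\Gamma\ge1$.

\paragraph{The two distributions}
Split the variables into $k$ blocks $\delta_{(1)},\dots,\delta_{(k)}$ of size $n=d/k$. Let $\mathcal A$ be the set of monomials of degree $k$ that use at most one variable from each block. For $\alpha\in\mathcal A$, let $e(\alpha)$ be the number of unused blocks. Define
\[
F_0=\sum_{\alpha\in\mathcal A}v_\alpha g_\alpha\,\alpha,\qquad v_\alpha=\frac{n^{e(\alpha)-k}}{10\cdot4^k},
\]
with independent standard Gaussians $g_\alpha$. There are at most $4^k$ ways to distribute the degree among the blocks, and a distribution with $e$ unused blocks gives $n^{k-e}$ monomials. So $\E\|F_0\|_1\le0.1$, and $\|F_0\|_1\le1$ with probability at least $0.9$. The verifier accepts $F_0$ with probability at least $0.81$.

Let $\sigma$ be uniform in $\{\pm1\}^d$, and put
\[
P_\sigma(\delta)=n^{-k}\prod_{l=1}^k\langle\sigma_{(l)},\delta_{(l)}\rangle,\qquad F_1=F_0+3\Gamma^kP_\sigma .
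\]
If $\|F_0\|_1\le1$, then $F_1(\sigma/\Gamma)\ge2$. So the verifier accepts $F_1$ with probability at most $0.2$. Passing from $F_0$ to $F_1$ shifts $g$ by a vector $\mu$ that depends only on $\sigma$. Lemma~\ref{lem:kl} gives
\begin{equation}\label{eq:big}
\E\|\Pi\mu\|_2^2\ge1 .
\end{equation}

\paragraph{What the queries reveal}
Taking real and imaginary parts, the verifier observes at most $2q(d+1)$ real linear functionals. Any $\lambda$ in their span is a combination of values and first derivatives at the $q$ query points and their conjugates. By the product rule each of these $2q$ points contributes rank at most two, so $\lambda$ has rank at most $4q$.

As a measurement of $g$, the functional $\lambda$ is the vector $(v_\alpha\lambda(\alpha))_{\alpha\in\mathcal A}$. Its inner product with $\mu$ is $3\Gamma^k\lambda(P_\sigma)$. Suppose that this vector has unit length, and put $e_0=(k-\log_2(4q(k+1)))/2$.

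Apply Lemma~\ref{lem:rank} to the variables of each $\alpha_0\in\mathcal A$ with $e(\alpha_0)=0$. A given $\alpha$ can be selected for at most $n^{e(\alpha)}$ choices of $\alpha_0$. By the orthogonality of products of signs,
\begin{align*}
\E_\sigma\,\lambda(P_\sigma)^2
&=n^{-2k}\sum_{e(\alpha_0)=0}\lambda(\alpha_0)^2
\le k^{4k}\sum_{e(\alpha)\ge e_0}n^{e(\alpha)-2k}\lambda(\alpha)^2\\
&=100(2k)^{4k}\sum_{e(\alpha)\ge e_0}n^{-e(\alpha)}\,v_\alpha^2\lambda(\alpha)^2
\le100(2k)^{4k}n^{-e_0}.
\end{align*}
Summing over an orthonormal basis of the range of $\Pi$ and using \eqref{eq:big}, we get
\[
1\le1800\,q(d+1)\,\Gamma^{2k}(2k)^{4k}n^{-e_0}.
\]
Since $q\le2^k$ and $d+1\le2kn$, this gives $\Gamma\ge ck^{-2}n^{(e_0-1)/(2k)}$, which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:comm}(c)}

We use the following theorem of \citet{hastad}. For every $\eta>0$, given linear equations modulo two with exactly three variables each, it is NP-hard to distinguish systems in which a $1-\eta$ fraction can be satisfied from systems in which at most a $1/2+\eta$ fraction can.

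Encode each equation as $\pm\delta_i\delta_j\delta_l$, let $F$ be the average of these terms, and put $a=\max_{\|\delta\|_\infty\le1}|F(\delta)|$. As $F$ is odd and multilinear, the two cases have $a\ge1-2\eta$ and $a\le2\eta$. Let $m$ be the least power of two with $m\ge d$. Take $x=0$ and the margin $1-F^m$, computed by repeated squaring. Then $\bar r=\|F^m\|_1^{-1/(3m)}$.

Clearly $\|F^m\|_1\ge a^m$. For $u,v\in[-1,1]^d$, the cubic $t\mapsto F(u+tv)$ is bounded by $8a$ on $[-1,1]$, and hence by $Ca$ at $t=\sqrt{-1}$. So $|F|\le Ca$ on the complex unit polydisc. By Cauchy's estimate, every coefficient of $F^m$ is at most $(Ca)^m$ in absolute value. There are at most $2^{3m+d}\le16^m$ coefficients. Therefore
\[
(16Ca)^{-1/3}\le\bar r\le a^{-1/3},
\]
and a constant-factor approximation of $\bar r$ separates the two cases when $\eta$ is small enough. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

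Assume $v\ne0$. Let $\sigma$ be uniform in $\{\pm1\}^d$, let $h=1/(10\sqrt q)$, and shift $g$ by $\mu_A=h\prod_{i\in A}\sigma_i$. Since $\E\mu\mu^T=h^2I$, we have $\E\|\Pi\mu\|_2^2\le qh^2=0.01$. By Lemma~\ref{lem:kl}, the shift changes the law of $U$ by at most $0.05$ in total variation.

After the shift, $F(\sigma)$ is Gaussian with mean $a=h\|v\|_1$. Whatever its variance, its density on $[-a/10,a/10]$ is at most $1/(0.9a\sqrt{2\pi e})$. So $|F(\sigma)|\ge a/10$ with probability at least $0.94$, and then $U\ge a/10$ with probability at least $0.84$. Without the shift, this probability is at least $0.79$. Finally, $a/10=\|v\|_1/(100\sqrt q)$ and $\|v\|_1\ge\E\|F\|_1$. \qed

\section{Wide random networks}\label{app:random}

\subsection{Proof of Theorem~\ref{thm:random}(a)}

We bound the $\ell_1$ norm by a weighted $\ell_2$ norm. For a series $F$ without constant term and a probability distribution $\pi$ on nonempty words, let
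\[
\chi(F\,|\,\pi)=\sum_w\frac{\epsilon^{2|w|}F(w)^2}{\pi(w)},\qquad\text{with }0/0=0 .
\]
Write $\pi^m$ for the law of the concatenation of $m$ independent words drawn from $\pi$. For positive weights $\lambda_i$ summing to one, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\begin{gathered}
\|F\|_\epsilon^2\le\chi(F\,|\,\pi),\qquad \chi(F^m\,|\,\pi^m)\le\chi(F\,|\,\pi)^m,\\
\chi\Big(\sum_ia_iF_i\,\Big|\,\sum_i\lambda_i\pi_i\Big)\le\sum_i\frac{a_i^2}{\lambda_i}\,\chi(F_i\,|\,\pi_i).
\end{gathered}
\end{equation}
For the second inequality, it is applied to the factorizations of each word. Below, $\chi$ of a unit means $\chi$ of the nonconstant part of its series.

Since $|\tanh z|<2$ for $|\operatorname{Im}z|\le1$, the Taylor coefficients of tanh at any real point are at most $2$ in absolute value. Put $\pi^*=\sum_{m\ge1}2^{-m}\pi^m$. By \eqref{eq:cs},
\begin{equation}\label{eq:tanh}
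\chi(z\,|\,\pi)\le\tfrac14\quad\Longrightarrow\quad
\chi(\tanh z\,|\,\pi^*)\le\sum_{m\ge1}4\cdot2^m\chi(z\,|\,\pi)^m\le16\,\chi(z\,|\,\pi).
\end{equation}

We also need one concentration fact. If $Q$ is a positive semidefinite quadratic form in a centered Gaussian vector and $\E Q\le a$, then diagonalization and convexity give $\E e^{Q/(4a)}\le\sqrt2$. So $n$ independent copies have average at most $2a$ and maximum at most $t'a$, except with probability $(2/e)^{n/2}+\sqrt2\,ne^{-t'/4}$. We use this at most $d(J+2)$ times. With $t'=Ct$ and $n\ge Ct$, the total failure probability is at most $0.01$.

Let $\pi_{0,p}$ be uniform on the $s$ letters of position $p$. Define the deterministic distributions
\[
\pi'_{l,p}=\sum_{p'}A_l(p,p')\,\pi^*_{l,p'},\qquad \pi_{l+1,p}=\frac{\pi_{l,p}+\tau\pi'_{l,p}}{1+\tau}.
\]
Put $a_l=2e^{33\tau l}s\epsilon^2$, and choose $\epsilon$ so that $16t'a_J=1/200$. We claim that for all $l$ and $p$, the $n$ numbers $\chi(z_l(p)_j\,|\,\pi_{l,p})$ have average at most $a_l$ and maximum at most $t'a_l$.

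For $l=0$, these numbers are independent quadratic forms in the rows of $G_0$, with mean $s\epsilon^2$. Now suppose that the claim holds for $l$, and condition on $G_0,\dots,G_l$. Let $h(p)=\sum_{p'}A_l(p,p')\tanh z_l(p')$. Since $t'a_l\le1/4$, inequalities \eqref{eq:cs} and \eqref{eq:tanh} show that the average of $\chi(h(p)_i\,|\,\pi'_{l,p})$ over $i$ is at most $16a_l$.

The numbers $\chi((G_{l+1}h(p))_j\,|\,\pi'_{l,p})$ are therefore independent Gaussian quadratic forms with mean at most $16a_l$. Their average is at most $32a_l$, and their maximum is at most $16t'a_l$. By \eqref{eq:cs},
\[
\chi(z_{l+1}(p)_j\,|\,\pi_{l+1,p})\le(1+\tau)\Big[\chi(z_l(p)_j\,|\,\pi_{l,p})+\tau\,\chi((G_{l+1}h(p))_j\,|\,\pi'_{l,p})\Big].
\]
As $(1+\tau)(1+32\tau)\le e^{33\tau}$, the claim follows.

By the claim and \eqref{eq:cs}, all tanh budgets are met. The output uses one more Gaussian row, so $\chi(f\,|\,\pi'_{J,1})\le16t'a_J$, and the nonconstant part of $f$ has norm below $0.1$. Because of the bias $g_0$, we have $|f(x)|\ge0.1$ with probability at least $0.92$. Hence $\epsilon$ is admissible with probability at least $0.9$. \qed

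\subsection{Proof of Theorem~\ref{thm:random}(b)}

We treat both classes of verifier together, taking $K=1$ for convex relaxations. Constants in this proof may depend on $K$.

The function $\tanh^{(K-1)}$ is bounded and nonconstant, so it is not convex. Hence there are an interval $I$ and $h_0>0$ such that $\tanh^{(K+1)}\le-c$ within distance $h_0$ of $I$. Let $w_j$ be row $j$ of $G_0$. The clean pre-activation $a_{jp}=\langle w_j,x(p)\rangle$ is standard Gaussian.

Call the pair $(j,p)$ \emph{good} if $a_{jp}\in I$ and $\|w_j\|_1\ge c_1\sqrt s$. If the second condition fails, at least half of the coordinates of $\sqrt s\,w_j$ are smaller than $2c_1$ in absolute value. By Markov's inequality this has probability at most $4c_1$. So for a small enough $c_1$, every pair is good with probability at least $c$.

Let $h=c_1\sqrt s\,\epsilon$, and suppose that $h\le h_0$. At any radius at least $\epsilon$, the true range of a good pre-activation contains $[a_{jp}-h,a_{jp}+h]$. A convex relaxation must then contain the midpoint of the chord over this interval. A remainder interval must contain both $0$ and the Taylor remainder at $a_{jp}+h$. In either case, at the unperturbed input, the relaxed model allows each good unit, independently of the others, to be lowered by at least $ch^{K+1}$.

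Let $y=\operatorname{sign}f(x)$, and lower the good units with $yg_j>0$. This reduces $yf$ by at least
\[
ch^{K+1}n^{-1/2}\sum_{j=1}^n[yg_j]_+\sum_pA_0(1,p)\,\mathbf 1\{(j,p)\text{ good}\}.
\]
For each fixed sign $y$, the terms indexed by $j$ are independent, with mean at least $c$ and second moment at most $1$. By Chebyshev's inequality, for large $n$ the sum is at least $cn/2$ for both signs, with probability at least $0.99$. Also $\E f(x)^2\le2$, so $|f(x)|\le10$ with probability at least $0.98$.

The relaxed margin is therefore negative when $h=C'n^{-1/(2K+2)}$ for a large constant $C'$, and this $h$ is at most $h_0$ for large $n$. Each of the two claims fails with probability at most $0.03$, which proves the theorem. \qed

\end{document}
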